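# Phase transition in the number of training labels on two-group graphs: belief propagation without adaptive fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The belief propagation graph convolution network (BPGCN) of Zhou, Li and Zhang omits the adaptive fields of belief propagation, on the grounds that training labels keep the groups balanced. We ask how many labels this takes. We consider the sparse joint stochastic block model with two symmetric assortative groups, above its detectability transition. The network uses the true weights, starts from uninformative messages, and is given about $n^a$ pinned labels among $n$ items.

We prove a sharp transition at an explicit exponent $a^*\in(0,1)$. On a graph without features, with mean degree $c$ and edge correlation $\lambda$, it equals $\log\lambda^{-2}/\log c$. For $a>a^*$, a window of depths attains the Bayes-optimal overlap. For $a<a^*$, the output marginals are asymptotically uncorrelated with the truth at every depth, and beyond an explicit depth the network predicts a single group. Without features we also prove that for $a<a^*$ the arg-max overlap is at chance at every depth. Informative features can push $a^*$ arbitrarily close to one.

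## I. Introduction

Semi-supervised classification on graphs asks for the group of every node when the groups of a few nodes are given. On sparse block models the reference algorithm is belief propagation (BP) [2,3]. Its equations contain messages sent along edges, together with a global *adaptive field*. This field comes from the absent edges and keeps the inferred groups at their correct sizes.

Zhou, Li and Zhang [1] extended BP to the joint stochastic block model (JSBM), in which items are also linked to feature nodes, and unrolled it into a neural network, BPGCN. In doing so they dropped the adaptive field, arguing that the training labels balance the groups by themselves (Sec. V of [1]). Their training sets on real data contain between 4 and 140 labels. How many labels does the balancing need?

Existing theory does not answer this question. For two groups without features, Mossel, Neeman and Sly [4] and Yu and Polyanskiy [5] identified the optimal accuracy and showed that it is attainable without labels, up to naming the groups. Any diverging number of labels then fixes the names (compare [6]). Analyses of message passing from revealed labels take the labelled fraction to be constant [6] or at least $n^{-o(1)}$ [7], and the recent study of depth in [8] works on the limiting tree. It is also known that linearized BP has an unstable uniform direction, which the field or a substitute must remove [9,10].

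In this study we show that the answer is a power of $n$, and we find the exponent. To our knowledge this transition has not been identified before. The proof follows the nonlinear network at depths where neighborhoods contain many cycles, and then at all larger depths.

Section II defines the model and Sec. III states the transition. Section IV compares the finite graph with density evolution and proves optimality above the transition. Section V proves failure below it. Section VI discusses features, and Sec. VII concludes. Technical proofs are in the appendices.

## II. Joint stochastic block model and BPGCN

There are $n_I=n$ items and $n_F=m$ features, each with an independent uniform spin $\sigma_i=\pm1$. Nodes $i,j$ of types $s,s'\in\{I,F\}$ are joined independently with probability
$$c_{ss'}(1+\lambda_{ss'}\sigma_i\sigma_j)/n_{s'}.$$
Here $c_{II}=c_1$, $c_{IF}=c_2$, $c_{FI}=c_3=nc_2/m$ and $c_{FF}=0$, while $\lambda_{II}=\lambda_A$ and $\lambda_{IF}=\lambda_{FI}=\lambda_F$. The parameters $c_1,c_2,c_3>0$ and $\lambda_A,\lambda_F\in(0,1)$ are fixed. In the *feature-free* case there are only items, and we write $c=c_1$, $\lambda=\lambda_A$. Locally the graph converges to a Poisson branching tree with broadcast spins.

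Each item belongs to the training set $\Omega$ independently with probability
$$\rho=N/n,\qquad N=n^a,\qquad 0<a<1.$$

Write a marginal as $((1+\psi)/2,(1-\psi)/2)$. With the true weights and pinned labels, a layer of BPGCN is
$$\psi^{t+1}_{i\to j}=\begin{cases}\sigma_i,& i\in\Omega,\\ \tanh\sum_{k\in\partial i\setminus j}\operatorname{artanh}(\lambda_{ki}\psi^t_{k\to i}),& i\notin\Omega.\end{cases}\tag{1}$$
The output $\psi_i^{t+1}$ uses the sum over all of $\partial i$. We start from $\psi^0=0$, whereas [1] uses random initial values. The arg-max overlap at depth $L$, with ties counted as one half, is
$$\mathcal O_L=\frac12+\frac1{2n}\sum_{i\text{ item}}\sigma_i\operatorname{sign}\psi_i^L .$$

On the tree, define the generation of an item as its number of item ancestors. Let $\Delta^*$ be the limit, as $k\to\infty$, of the mean absolute posterior magnetization of an item root, given the tree and the spins of generation $k$. Put $\mathcal O^*=(1+\Delta^*)/2$.

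Let $\Lambda_p$ be the Perron root of $K_p=(c_{ss'}\lambda_{ss'}^p)$, that is, the positive solution of
$$\Lambda_p^2=c_1\lambda_A^p\Lambda_p+c_2c_3\lambda_F^{2p}.\tag{2}$$
We assume $\Lambda_2>1$. This is the detectability condition $c_1\lambda_A^2+c_2c_3\lambda_F^4>1$ of [1]. Then $\Lambda_0>\Lambda_1>\Lambda_2>1$.

Throughout, $C$ denotes a constant depending on the fixed parameters, and "whp" means with probability tending to one.

## III. Label transition of BPGCN

Two perturbations of the uninformative state compete. The *signal* starts at size $\rho$ and grows by $\Lambda_2$ per layer. The *imbalance* starts at the sampling error $\sqrt N/n$ of the labels and grows by the larger factor $\Lambda_1$. Their sizes at layer $t$ are
$$q_t=\rho\Lambda_2^t,\qquad b_t=\frac{\sqrt N}{n}\Lambda_1^t,$$
and they reach one at the depths
$$L_s=\frac{(1-a)\log n}{\log\Lambda_2},\qquad L_b=\frac{(1-a/2)\log n}{\log\Lambda_1}.$$
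The signal arrives first exactly when $a>a^*$, where
$$a^*=\frac{2\log(\Lambda_1/\Lambda_2)}{\log(\Lambda_1^2/\Lambda_2)}\in(0,1).\tag{3}$$
Without features, $a^*=\log\lambda^{-2}/\log c$.

**Theorem 1.** In the setting of Sec. II, fix $\varepsilon>0$.

**(a)** If $a>a^*$, then $\mathbb E\mathcal O_L\to\mathcal O^*>1/2$, uniformly for $(1+\varepsilon)L_s\le L\le(1-\varepsilon)L_b$. No estimator based on the graph and the training labels has expected overlap above $\mathcal O^*+o(1)$.

**(b)** If $a<a^*$, then for every continuous $g$ on $[-1,1]$,
$$\sup_{L\ge0}\Big|\frac1n\sum_{i\text{ item}}\sigma_i\,g(\psi_i^L)\Big|\to0\quad\text{in probability.}$$
Moreover, there is an asymptotically fair random sign $\xi$ such that whp, simultaneously for all $L\ge(1+\varepsilon)L_b$, all but $o(n)$ of the items with nonzero output are assigned to group $\xi$, and $\mathcal O_L=1/2+o(1)$.

**(c)** If $a<a^*$ and there are no features, then $\sup_{L\ge0}|\mathcal O_L-1/2|\to0$ in probability.

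Since $-\log\frac{1+\sigma\psi}2\ge\log2-\sigma\psi$, part (b) implies that no depth achieves a test cross-entropy below $\log 2-o(1)$.

Without features, the two depths meet at $\log_cn$ when $a=a^*$. This is twice the depth at which typical neighborhoods stop being trees, so a direct coupling with the tree cannot locate the transition.

## IV. Density evolution on the finite graph

A *class* is a pair $\alpha=(s,\sigma)$. For $\beta=(s',\sigma')$ put
$$C_{\alpha\beta}=\tfrac12c_{ss'}(1+\lambda_{ss'}\sigma\sigma'),\qquad x_{\alpha\beta}(\psi)=\operatorname{artanh}(\lambda_{ss'}\psi).$$

Let $P=(P_\alpha)$ be a family of finite measures on $[-1,1]$. For each $\beta$, draw a Poisson process of intensity $C_{\alpha\beta}P_\beta$, and let $U_\alpha$ be the sum of $x_{\alpha\beta}$ over all points of these processes. Density evolution is the map
$$(QP)_\alpha=\rho_s\delta_\sigma+(1-\rho_s)\operatorname{Law}(\tanh U_\alpha),\qquad \rho_I=\rho,\ \rho_F=0.$$
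We compare two sequences,
$$\hat P^t_\alpha=\frac2{n_s}\sum_{i\in\alpha}\delta_{\psi_i^t},\qquad P^t=Q^t0 .$$
The second is the law of the posterior magnetization on the tree, given the labels within distance $t-1$.

Mass at zero plays no role, and all test functions vanish there. Define
$$\|P\|=\max_\alpha\sup\{|P_\alpha(\varphi)|:\varphi(0)=0,\ |\varphi'|\le1\}.$$
Let $\|P\|_*$ be the weaker norm that also requires $|\varphi''|\le1$. The dependence on the true spins is measured by $D(P)_s=P_{s,+}-P_{s,-}$.

**Lemma 2** (Appendix A).

(i) $\|Q^kP-Q^kP'\|\le C\Lambda_1^k\|P-P'\|$, and the same holds for $\|\cdot\|_*$.

(ii) If nonnegative families satisfy $X^0=0$ and $X^{t+1}=QX^t+\zeta_t$, then
$$\|D(X^t)\|\le Cq_t+C\sum_{r<t}\Lambda_2^{t-r}\|\zeta_r\|.$$

**Proposition 3** (Appendix B). Whp, for all $t\le2L_b$,
$$\|\hat P^{t+1}-Q\hat P^t\|\le n^{o(1)}\,b_t\Lambda_1^{-t/2}.$$

Let $\theta=\max(\Lambda_2/\Lambda_1,\Lambda_1^{-1/2})<1$. Summing the errors gives, whp for all $r\le t\le 2L_b$,
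$$\|\hat P^t-Q^{t-r}\hat P^r\|\le n^{o(1)}b_t\theta^{r},\qquad \|D(\hat P^t)\|\le Cq_t+n^{o(1)}b_t\theta^t.\tag{4}$$

On the tree, $P^t_{s,-}$ is the mirror image of $P^t_{s,+}$, and a posterior magnetization satisfies $\mathbb E\psi^2=\mathbb E\sigma\psi$. Lemma 2(ii) therefore gives
$$P^t_\alpha(\psi^2)\le Cq_t,\qquad |P^t_\alpha(\varphi)|\le Cq_t\quad\text{for odd 1-Lipschitz }\varphi.\tag{5}$$

**Proof of Theorem 1(a).** We begin with the upper bound, following [4]. Reveal all spins except those strictly inside the first $k$ generations around a given item. Whp this region is a tree without training nodes. The absent edges alter the posterior inside it by a factor $1+o(1)$, since the groups of each type are balanced up to $o(n)$. Letting $k\to\infty$ shows that every $[-1,1]$-valued estimator satisfies
$$\mathbb E\,\sigma_i\hat\sigma_i\le\Delta^*+o(1).\tag{6}$$

Next consider the tree. Let $S$ be the sum of the revealed spins at distance $t-1$, each multiplied by the product of the $\lambda$'s along its path. Then $\mathbb E\sigma_oS\ge q_t/C$. Summing over the last common ancestor of two nodes gives $\mathbb ES^2\le C(q_t+q_t^2)$. Hence $\mathbb E|\psi|\ge\mathbb E\psi^2\ge1/C$ whenever $q_t\ge1$.

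For fixed $k$ and $L\ge(1+\varepsilon)L_s$, the subtree of each item in generation $k$ thus supplies an observation of its spin through a fixed nontrivial binary symmetric channel. These observations are conditionally independent.

We now use the theorem of Yu and Polyanskiy [5, Theorem 4 and Sec. V]. It concerns trees built from independent identically distributed finite elements with binary symmetric edges, other than a noiseless path. On such a tree, the root posterior has the same limiting law for every nontrivial symmetric observation of the boundary. Our element is an item, its children, and the children of its feature children. It follows that $\liminf\mathbb E|\psi|\ge\Delta^*$ under $P^L$.

In the stated window $b_L$ is polynomially small, so (4) gives $\|\hat P^L-P^L\|\to0$ in probability. For the ramp $g_y(\psi)=\max(-1,\min(1,\psi/y))$ we obtain
$$\mathbb E\,\sigma_ig_y(\psi_i^L)\ge\Delta^*-y-o(1).$$
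Applying (6) to the estimator $2g_y-\operatorname{sign}$ gives $\mathbb E\sigma_i\operatorname{sign}\psi_i^L\ge\Delta^*-2y-o(1)$. Now let $y\to0$. Finally, the bound $\mathbb E|\psi|\ge 1/C$, transferred to the graph in the same way, and (6) give $\Delta^*>0$. ∎

## V. From imbalance to collapse

We now prove Theorem 1(b). Assume $a<a^*$, so that $L_b<L_s$. Choose constants in the following order.

1. Take $t_0=\lfloor\epsilon_0\log n\rfloor$, with $\epsilon_0>0$ so small that $\Lambda_0^{t_0}\le\min(N,1/\rho)^{1/20}$.
2. Take $\delta\in(0,1)$ so small that $\theta^{t_0}\le n^{-2\delta}$ and $q_{(1+\delta)L_b}\le n^{-2\delta}$.
3. Take $\epsilon>0$ sufficiently small in terms of these and of $\varepsilon$.

Let $t_1$ be the last layer with $b_t\le n^{-\epsilon}$, and $t_2$ the last with $b_t\le n^{\epsilon/2}$. Then $t_2\le(1+\min(\delta,\varepsilon))L_b$.

Put $R^t=Q^{t-t_0}\hat P^{t_0}$. By (4), whp for $t_0\le t\le t_2$,
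$$\|\hat P^t-R^t\|\le n^{-\delta}b_t,\quad \|R^t-P^t\|\le n^{o(1)}b_t,\quad \|D(\hat P^t)\|\le Cq_t+n^{-\delta}b_t.\tag{7}$$
Together with (4) for $t<t_0$, this proves the first assertion of (b) for $L\le t_2$. It remains to show that the network has collapsed by layer $t_2$ and never recovers.

### A. The labels create an imbalance

Let $w$ and $\phi$ be the left and right Perron vectors of $K_1$, with $w\cdot\phi=1$. Define
$$\mu_s^t=\tfrac12(R^t_{s,+}+R^t_{s,-})(\psi),\qquad h_t=w\cdot\mu^t.$$
We claim that whp
$$|h_{t_0}|\ge b_{t_0}/\log n.\tag{8}$$

Generate $\Omega$ by drawing a set $\Omega'$ of density $2\rho$ and keeping each member by a fair coin. Call $v\in\Omega'$ *good* if both of the following hold:

- its ball of radius $2t_0$ is a tree containing no other member of $\Omega'$;
- the paths of length $t_0-1$ from $v$, weighted by the product of their $\lambda$'s, have total weight at least $\Lambda_1^{t_0}/C$.

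On the branching tree this total weight has mean of order $\Lambda_1^{t_0}$ and second moment $O(\Lambda_1^{2t_0})$. So the weight condition has probability bounded below. By the choice of $t_0$, the balls around two given items couple with independent trees, and each contains a further member of $\Omega'$ with probability $o(1)$. Chebyshev's inequality then gives at least $N/C$ good nodes whp.

A single label propagates exactly linearly in (1). Conditionally on everything except the coins of the good nodes, $h_{t_0}$ is therefore affine in these coins, with coefficients of modulus at least $\Lambda_1^{t_0}/(Cn)$.

The Erdős–Littlewood–Offord inequality [11] says that a sum of $J$ fair coins, with coefficients of modulus at least $u$, lies in a given interval of length $u$ with probability $O(J^{-1/2})$. This proves (8). We set $\xi=\operatorname{sign}h_{t_0}$, which is symmetric under a global spin flip.

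### B. The imbalance is amplified

The function $x\mapsto\tanh(U+x)-\tanh U-\tanh x$ vanishes at zero and is $C|U|$-Lipschitz. For $t\le t_1$, both $\|R^t\|$ and $\|P^t\|$ are at most $n^{-\epsilon+o(1)}$, by (5) and (7). The spin-averaged mean of $P^t$ is zero. Applying the interpolation formula (A1) to $R^t$ and $P^t$ gives
$$\mu^{t+1}=K_1\mu^t+O(n^{-\epsilon+o(1)}b_t).$$

The matrix $K_1$ is primitive, and $t_1-t_0$ is of order $\log n$. With (8), and for small $\epsilon$, we conclude that
$$\xi h_t=n^{o(1)}b_t\quad(t_0\le t\le t_1),\qquad \mu^{t_1}=h_{t_1}\phi+O(n^{-2\epsilon+o(1)}).\tag{9}$$
The first relation bounds $\xi h_t/b_t$ from above and below.

Next let $M_\alpha^t$ and $V^t_\alpha$ be the mean and variance of $U_\alpha$ computed from $R^t$. Both are linear in $R^t$. Equations (5) and (7) give $|M^t|\le Cq_t+n^{o(1)}b_t$. They also give $V^{t_0}\le Cq_{t_0}$, because $b_{t_0}\le N^{-1/4}q_{t_0}$.

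Since $|\operatorname{artanh}(\lambda\tanh u)|\le\lambda|u|$,
$$V_\alpha^{t+1}\le\sum_\beta C_{\alpha\beta}\lambda_{\alpha\beta}^2\big(V_\beta^t+(M_\beta^t)^2\big)+C\rho .$$
The matrix in this inequality has Perron root $\Lambda_2$. Hence
$$R^t_\alpha(\psi^2)\le C\max_\beta V_\beta^t\le n^{o(1)}(q_t+b_t^2),\qquad t_0\le t\le t_1.\tag{10}$$

### C. The network collapses

Let $H(h)$ be the family of point masses at $h\phi_s$, and let $Q_0$ be $Q$ with $\rho=0$. Expanding test functions to second order and using (7), (9) and (10), we find
$$\|R^{t_1}-H(h_{t_1})\|_*\le n^{-2\epsilon+o(1)}.$$
We have $\Lambda_1^{t_2-t_1}\asymp n^{3\epsilon/2}$ and $\|QP-Q_0P\|\le C\rho$. Lemma 2(i) and (7) thus give
$$\|\hat P^{t_2}-Q_0^{t_2-t_1}H(h_{t_1})\|_*\to0,\qquad |h_{t_1}|\Lambda_1^{t_2-t_1}\to\infty.\tag{11}$$

Let $\psi^+$ be the decreasing limit of the root output on the unlabelled tree, when all messages at a receding boundary are set to $1$. Let $\psi^{+,r}$ be the output of $r$ layers of (1) on the finite graph, with no labels and all initial messages equal to $1$.

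**Lemma 4** (Appendix C). If $h\downarrow0$ and $h\Lambda_1^j\to\infty$, then $Q_0^jH(h)$ converges weakly to the law of $\psi^+$. Almost surely, $\psi^+>0$ exactly when the tree is infinite.

**Lemma 5** (Appendix D). Suppose that, for each type, the average of $\xi\psi_i^{t_2}$ converges in probability to the mean of $\psi^+$. Then for every small $\eta>0$ and all large fixed $r$, whp
$$\sup_{t\ge t_2}\frac1n\sum_i|\xi\psi_i^t-\psi_i^{+,r}|\le C\eta .$$

Equation (11) and Lemma 4 verify the hypothesis of Lemma 5. The unlabelled tree is independent of the root spin, so $\frac1n\sum_i\sigma_ig(\pm\psi_i^{+,r})\to0$. This proves the first assertion of (b) for $L\ge t_2$.

Let $p_\infty$ be the survival probability of the tree from an item. For all $L\ge t_2$, a fraction at least $p_\infty-o(1)$ of the items has $\xi\psi_i^L>0$. A fraction $1-p_\infty-o(1)$ lies in small components without labels and has output exactly zero. So $\operatorname{sign}\psi_i^L$ is approximated by a continuous function of $\psi_i^L$ on all but an arbitrarily small fraction of the items. This proves the remaining assertions of (b). ∎

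Part (c) also requires control of the signs of very small outputs. It is proved in Appendix E.

## VI. Comparing BPGCN with and without features

Features can only increase the information available, yet they can increase the number of labels that BPGCN needs.

**Corollary 6.** Suppose $c_1\lambda_A^2>1$, and let $\log\lambda_A^{-2}/\log c_1<a<1$. Without features, BPGCN attains the feature-free optimal overlap at a suitable depth. There are parameters $c_2,c_3,\lambda_F>0$ for which the same network, given the features and their true weights, fails at every depth in the sense of Theorem 1(b).

*Proof.* Let $\lambda_F\to0$ and $c_3\to\infty$, keeping $c_2$ and $c_2c_3\lambda_F^4$ fixed. By (2), $\Lambda_2$ is constant and $\Lambda_1\to\infty$. Hence $a^*\to1$. ∎

For example, $c_1=4$ and $\lambda_A=0.8$ give $a^*\approx0.32$. Adding features with $c_2=50$, $c_3=2000$ and $\lambda_F=0.05$ raises $\Lambda_2$ from $2.56$ to $2.78$. It raises $\Lambda_1$ from $3.2$ to $17.5$, and $a^*$ becomes about $0.78$.

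On the Pubmed network, which has 19717 items, 500 features and 60 labels, BPGCN did slightly better in [1] when the features were ignored. That paper attributes the effect to the density of the attribute graph. Corollary 6 shows that few, weak, widely shared features can do harm even when the graph follows the sparse model exactly. It does not apply to Pubmed itself, where there are three groups and the weights are learned.

## VII. Conclusions

For two symmetric assortative groups, with the true weights and an uninformative start, training labels can replace the adaptive field at a suitable depth when there are $n^{a}$ of them with $a>a^*$. For $a<a^*$, no depth yields marginals correlated with the truth. Without features other algorithms need only a diverging number of labels, so the polynomial requirement comes from the architecture.

We have not treated learned weights, random initial messages, more than two groups, the point $a=a^*$, or depths beyond $L_b$ when $a>a^*$. With features and $a<a^*$, our statement about the arg-max overlap begins at depth $(1+\varepsilon)L_b$. At smaller depths we control only continuous functions of the marginals.

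## Appendix A: Growth rates of density evolution

For an edge of weight $\lambda$, put $f(u)=\operatorname{artanh}(\lambda\tanh u)$. Then $0<f'\le\lambda$ and $|(\log f')'|\le2$, and $f$ is strictly concave on $[0,\infty)$. Let $\bar\lambda<1$ be the largest edge weight.

Let $U^\tau_\alpha$ be built from $\tau P+(1-\tau)P'$. Differentiating the Poisson intensity gives
$$\mathbb Eg(U^1_\alpha)-\mathbb Eg(U^0_\alpha)=\int_0^1d\tau\sum_\beta C_{\alpha\beta}\int(P-P')_\beta(d\psi)\,\mathbb E\big[g(U^\tau_\alpha+x_{\alpha\beta}(\psi))-g(U^\tau_\alpha)\big].\tag{A1}$$

For a signed measure $Z$, let $|Z|_\lambda$ be the supremum of $|Z(g(\operatorname{artanh}\lambda\psi))|$ over functions with $g(0)=0$ and $|g'|\le1$. This is equivalent to $\|Z\|$. Adding the constraint $|g''|\le2/(1-\bar\lambda)$ gives a norm equivalent to $\|Z\|_*$. In either case, if $g$ is admissible, then so is
$$x\mapsto\lambda^{-1}\mathbb E[g(f(U+x))-g(f(U))].$$

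For (i), put $d_\alpha=\sum_\beta C_{\alpha\beta}|P_\beta-P'_\beta|_{\lambda_{\alpha\beta}}$. By (A1), applying $Q$ replaces $d_\alpha$ by at most $\sum_\beta C_{\alpha\beta}\lambda_{\alpha\beta}d_\beta$. This matrix has a positive eigenvector with eigenvalue $\Lambda_1$, which proves (i).

For (ii), the intensities defining $U_{s,+}$ and $U_{s,-}$ differ, for neighbors of type $s'$, by $c_{ss'}\lambda_{ss'}D(X^t)_{s'}$. Put $d_s^t=\sum_{s'}c_{ss'}\lambda_{ss'}|D(X^t)_{s'}|_{\lambda_{ss'}}$. The same interpolation gives
$$d^{t+1}\le K_2d^t+C\rho+C\|\zeta_t\|,$$
which proves (ii). ∎

## Appendix B: The cavity estimate

**Walk counts.** Let $p\in\{0,1\}$. Let $B_k(u,v)$ be the sum, over non-backtracking walks of length $k$ from $u$ to $v$, of the product of $\lambda^p$ along the walk. This is symmetric in $u$ and $v$.

Put $\ell=\lceil\sqrt{\log n}\rceil$. Let $\mathcal G$ be the event that $\sum_vB_k(u,v)\le(\log n)^{10}\Lambda_p^k$ for all $u$, all $k\le\ell$ and both values of $p$. Deleting a node preserves $\mathcal G$. Cutting walks into blocks of length $\ell$ shows that on $\mathcal G$,
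$$\sum_vB_k(u,v)\le n^{o(1)}\Lambda_p^k\qquad\text{for }k=O(\log n).\tag{B1}$$

We claim that $\mathbb P(\mathcal G^c)\le n^{-1+o(1)}$. The argument is the usual one for tangle-free neighborhoods [12]. A first-moment count shows that, except with probability $n^{-1+o(1)}$, every ball of radius $\ell$ contains at most one cycle.

Condition on spins that are balanced within $n^{2/3}$ in each type. Every breadth-first search tree is then dominated by a branching process with binomial offspring, whose means are at most $c_{ss'}(1+n^{-1/4})$. The log-moment generating function of its weight at level $k$ satisfies
$$G^s_{k+1}(z)\le(1+n^{-1/4})\sum_{s'}c_{ss'}\big(e^{G_k^{s'}(z\lambda_{ss'}^p)}-1\big).$$
Let $\phi^{(p)}\ge1$ be a right Perron vector of $K_p$. Induction gives $G_k^s(z)\le z\Lambda_p^k\phi^{(p)}_s(1+1/\ell)^k$ for $k\le\ell$ and $0\le z\Lambda_p^k\le1/(C\ell)$. The level weight thus exceeds $(\log n)^2\Lambda_p^k$ with superpolynomially small probability. By a union bound, it does not do so from any root, either in the graph or in the graph with one edge removed.

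In a ball with at most one cycle, every self-avoiding path from the center is a search-tree path, possibly after removing one of at most $2\ell+1$ cycle edges. Every non-backtracking walk consists of a self-avoiding path, a run around the cycle, and another self-avoiding path. These facts prove the claim.

We also need
$$\mathbb E[B_k(i,i)1_{\mathcal G}]\le n^{-1+o(1)}\Lambda_p^k,\qquad 1\le k=O(\log n).\tag{B2}$$
Cut a closed walk at its first self-intersection. Self-avoiding paths of length $l$ from $i$ have expected total weight at most $C\Lambda_p^l$. The edge returning to the path contributes a factor at most $Cl/n$, and (B1) bounds the remainder. Summing over $l$ gives (B2).

**Removing one node.** Put $d_1(\psi,\psi')=|\psi-\psi'|$ and $d_0(\psi,\psi')=1\{\psi\ne\psi'\}$. Primes will denote quantities computed after deleting node $i$, with $\psi_i'=0$ and unchanged normalizations. Let $\tilde\psi$ be the output at $i$ computed from the values $\psi_j'^t$ of its neighbors.

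Define $Y_i^r=\sum_{k<r}\sum_{v\in\Omega}B_k(v,i)$. Because $f$ is $\lambda$-Lipschitz and the fields $\operatorname{artanh}(\lambda\psi)$ are bounded, everything emitted by $i$ at layer $r$ is within $d_p$-distance $CY_i^r$ of zero. Propagating this change along walks gives
$$d_p(\psi_j^r,\psi_j'^r)\le C\sum_{k<r}Y_i^{r-k}B_k(i,j),\qquad d_p(\psi_i^{t+1},\tilde\psi)\le C\sum_{k=1}^tY_i^{t+1-k}B_k(i,i).$$

The training set is independent of the graph, so on $\mathcal G$ the conditional mean of $Y_i^r$ is at most $n^{o(1)}\rho\Lambda_p^r$. Put $e_t=\rho\Lambda_p^t/n$. By (B1) and (B2), each of
$$\frac1n\sum_jd_p(\psi_j^r,\psi_j'^r)\ \ (r=t,t+1),\qquad d_p(\psi_i^{t+1},\tilde\psi),\qquad \frac1{n^2}\sum_jd_p(\psi_j'^t,0)\tag{B3}$$
has expectation at most $n^{o(1)}e_t$ on $\mathcal G$.

**The error of one layer.** The following covariance argument is in the spirit of [13]. Fix a class $\alpha=(s,\sigma)$ and a node $i$ of type $s$. Let $\varphi$ be the indicator of a half-line not containing zero, and put
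$$S=(\hat P^{t+1}-Q\hat P^t)_\alpha(\varphi).$$
Let $\mathcal F$ contain the graph, spins and labels outside $i$. Define
$$Z=2\cdot1\{\sigma_i=\sigma\}\varphi(\tilde\psi)-\mathbb E\big[2\cdot1\{\sigma_i=\sigma\}\varphi(\tilde\psi)\mid\mathcal F\big],$$
$$\mathcal E=2\cdot1\{\sigma_i=\sigma\}\varphi(\psi_i^{t+1})-(Q\hat P^t)_\alpha(\varphi)-Z.$$

Let $g_u$ be the ramp from Sec. IV. Exchangeability of the nodes gives
$$\mathbb E[Sg_u(S)1_{\mathcal G}]=\mathbb E[(Z+\mathcal E)g_u(S)1_{\mathcal G}].$$
On the other hand, $\mathbb E[Zg_u(S')1_{\mathcal G'}]=0$, where $\mathcal G'\supset\mathcal G$ is the good event for the graph without $i$. Since $|Z|\le2$ and $|S|\le Sg_u(S)+u$,
$$\mathbb E|S|1_{\mathcal G}\le u+\mathbb E|\mathcal E|1_{\mathcal G}+\frac2u\mathbb E|S-S'|1_{\mathcal G}+2\mathbb P(\mathcal G^c).\tag{B4}$$

Given $\mathcal F$ and $\sigma_i=\sigma$, the edges of $i$ are independent Bernoulli variables. In $Q\hat P'^t$ they are replaced by Poisson variables with the same means. Each pair can be coupled with mean absolute difference $O(n^{-2})$, which costs the last quantity in (B3). The other contributions to $\mathcal E$ and $S-S'$ are bounded by the first two quantities in (B3).

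For $p=0$, these bounds hold for each half-line. For $p=1$, they hold after integration over the endpoint of the half-line, because this integral turns differences of indicators into $d_1$. The integral of $|S|$ is exactly the Lipschitz norm of the error in class $\alpha$.

Take $u=\sqrt{e_t}\ge1/n$ in (B4), and write $\zeta_t=\hat P^{t+1}-Q\hat P^t$. Whenever $e_t\le1$, we obtain
$$\mathbb E\|\zeta_t\|1_{\mathcal G}\le n^{o(1)}\sqrt{\rho\Lambda_1^t/n},\qquad \mathbb E|(\zeta_t)_\alpha(\varphi)|1_{\mathcal G}\le n^{o(1)}\sqrt{\rho\Lambda_0^t/n}.\tag{B5}$$
For $p=1$ the condition is $t\le2L_b$, and the square root equals $b_t\Lambda_1^{-t/2}$. Markov's inequality and a union bound over $t$ prove Proposition 3. ∎

## Appendix C: The ferromagnetic state on the tree

Write $x_v=f(U_v)$ for the field sent by $v$ to its parent, where $U_v$ is the sum of the fields from its children.

**Proof of Lemma 4.** Start from $H(h)$ and put $u=h\Lambda_1^j$. All fields are nonnegative, and $\lambda U-U^2\le f(U)\le\lambda U$. The recursions for the first two moments give, at height $j$ and for $u\le 1$,
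$$\mathbb EU^2\le Cu^2,\qquad \mathbb EU\ge u\phi_s-Cu^2.$$
For a small constant $u_0$, the Paley–Zygmund inequality therefore gives
$$\mathbb P(U\ge1/C)\ge1/C\quad\text{when }h\Lambda_1^j=u_0.\tag{C1}$$
By monotonicity in $h$, this holds whenever $h\Lambda_1^j\ge u_0$. It also holds for the plus state.

We now adapt the concavity argument of Dembo and Montanari [14]. Let $J_v=\partial\psi_o/\partial x_v$. Comparing consecutive levels in $\sum_{|v|=d}J_vx_v$ and telescoping gives
$$\sum_d\sum_{|v|=d}J_v\big(f(U_v)-U_vf'(U_v)\big)\le1.$$
The bracket is increasing in $U_v$, and positive when $U_v>0$.

Changing the subtree of $v$ changes the fields of its ancestors by geometrically decreasing amounts. Since $|(\log f')'|\le2$, it changes $J_v$ by at most a constant factor. We may thus condition on everything outside that subtree and use (C1). If (C1) holds on the top $k$ levels, then
$$\sum_{d=1}^k\mathbb E\sum_{|v|=d}J_v\le C.\tag{C2}$$

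The root output is increasing and concave in the nonnegative fields at level $d$. Replacing the boundary by plus messages therefore increases it by at most $C\sum_{|v|=d}J_v$. Averaging over $d\le k$ bounds the expected increase by $C/k$. Since $h\Lambda_1^j\to\infty$, we may let $k\to\infty$, which proves the convergence.

Finally, $\psi^+=0$ exactly when it vanishes at all children. Its probabilities of vanishing thus form a fixed point of the offspring generating function. They are less than one, so they equal the extinction probabilities. ∎

**Stability under a small negative field.** Let $x^+$ denote the fields of the plus state. We show that for small $\eta>0$ there is a measurable function $\underline x$ of the subtree such that
$$\underline x_v=f\Big(\sum_{v'\text{ child of }v}\underline x_{v'}\Big)-\eta,\qquad \underline x\le x^+-\eta,\qquad \mathbb E(x^+-\underline x)\le C\eta.\tag{C3}$$

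Iterate the first equation starting from $x^+$. The iterates decrease and are bounded. Let $d^k\ge0$ be the deficit after $k$ iterations. Let $m_k$ be its largest mean over the edge types, and $\Theta$ its largest $p$-th moment. Here the integer $p\ge2$ is chosen so that $\bar\lambda^p\max_s\sum_{s'}c_{ss'}\le1/8$.

We have $d^k\le d^{k+1}\le\eta+\bar\lambda\Sigma$, where $\Sigma$ is the compound Poisson sum of the children's deficits $d^k$. Expand $\mathbb E\Sigma^p$ in cumulants. The term with one block is at most $\Theta\max_s\sum_{s'}c_{ss'}$. By Hölder's and Young's inequalities, every other term is at most an arbitrarily small multiple of $\Theta$ plus $Cm_k^p$. Hence $\Theta\le C(m_k+\eta)^p$, and so
$$\mathbb E(d^k)^2\le C(m_k+\eta)^2.$$

By (C2) for the plus state, $\mathbb E\sum_{|v|=r}J_v\to0$ as $r\to\infty$. Expand $r$ iterations to second order around $x^+$. All second partial derivatives are bounded. The bounded dependence of $J_v$ on the subtree of $v$ lets us separate it from $d_v^k$. For a large fixed $r$ this gives
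$$m_{k+r}\le\tfrac12m_k+C\eta+C(m_k+\eta)^2.$$
Since $m_0=0$, it follows that $m_k\le C\eta$ for all $k$ when $\eta$ is small. The limit of the iterates satisfies (C3).

## Appendix D: Collapse is permanent

We prove Lemma 5. By symmetry take $\xi=1$. Write $x^t_{i\to j}=\operatorname{artanh}(\lambda_{ij}\psi^t_{i\to j})$, and let $F$ be the update of these fields without labels.

By monotonicity, $\psi_i^t\le\psi_i^{+,r}$ for all $t\ge r$, except at the $o(n)$ nodes within distance $r$ of $\Omega$. The same holds for the messages. By hypothesis, the averages of the two sides at $t=t_2$ agree as $n\to\infty$ and then $r\to\infty$.

The deficit in a node's field is the sum of the nonnegative deficits of its incoming fields. Hence $x^{t_2-1}$ is also close to the plus state in normalized $\ell^1$ distance.

Fix $\eta$. Approximate $\underline x$ from (C3) in $L^1$ by a bounded function $z$ of a finite neighborhood, and evaluate $z$ on the directed edges of the graph. Let $\mathcal Z$ be the set of directed edges that leave a training node or violate either of
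$$z_e\le x_e^{t_2-1},\qquad F(z)_e\ge z_e+\eta/2.$$
By local convergence, $|\mathcal Z|/n$ can be made smaller than any constant whp, with $\eta$ held fixed.

Define the running deficit
$$y_e^t=\max_{t_2-1\le t'\le t}(z_e-x^{t'}_e)_+,$$
and let $\mathcal S_t$ be its support. It is bounded and increases with $t$. For $e\notin\mathcal Z$,
$$y_e^t\le y_e^{t+1}\le\Big(\bar\lambda\sum_{e'\to e}y_{e'}^t-\eta/2\Big)_+,\tag{D1}$$
where $e'\to e$ denotes a non-backtracking step. There is thus a constant $k=k(\eta)$ such that a deficit cannot travel $k$ steps without being joined by another deficit or meeting $\mathcal Z$.

We use two properties of the graph, both of which hold whp.

1. There is $\delta_0=\delta_0(k)>0$ such that every subgraph with $j\le\delta_0n$ nodes has at most $(1+1/(100k))j$ edges. The expected number of violations is at most $\sum_j(C(j/n)^{1/(100k)})^j=o(1)$.
2. For any fixed radius, the neighborhood of a set contains an arbitrarily small proportion of all edges, provided the set has sufficiently small density. This holds simultaneously for all sets, by local convergence and uniform integrability of the degrees.

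Suppose $|\mathcal S_t|\le\delta_0n/2$, and view $\mathcal S_t$ as an undirected graph. Call the endpoints of edges in $\mathcal Z$ *special*. Repeatedly remove nonspecial leaves, and call what remains the core.

By (D1) and induction on the order of removal, a removed edge can carry a deficit only away from the core. The removed trees therefore have depth at most $k+1$. For the same reason, a path of nonspecial degree-two nodes in the core has length at most $2k$, and no cycle consists only of such nodes.

Suppress these degree-two nodes. The resulting multigraph has $j_0\le2|\mathcal Z|$ special nodes and, say, $j_1$ edges. Its other nodes have degree at least three, so edges outnumber nodes by at least $j_1/3-j_0$. The core has the same excess and at most $j_0+3kj_1$ nodes. Property 1 gives
$$j_1/3-j_0\le(j_0+3kj_1)/(100k).$$
Thus $j_1\le4j_0$, and the core has at most $26k|\mathcal Z|$ nodes.

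By property 2, $|\mathcal S_t|/n$ is as small as we wish once $|\mathcal Z|/n$ is small enough. The set $\mathcal S_{t+1}$ consists of edges in $\mathcal Z$ and successors of edges in $\mathcal S_t$, so it again has size at most $\delta_0n/2$. Induction from $\mathcal S_{t_2-1}\subset\mathcal Z$ proves this smallness for all $t$.

At every later layer, then, $x^t\ge z$ outside an arbitrarily small proportion of the edges. Together with (C3) and the upper bound by the plus state, this proves Lemma 5. ∎

## Appendix E: The arg-max overlap without features

We prove Theorem 1(c), using the constants of Sec. V. Depths $L\ge t_2$ were covered there. Put $\nu_t=\rho c^t$, the order of the number of labels reaching a node by layer $t$.

**Few labels within reach: $\nu_L\le n^{4\epsilon}$.** Let $\|\cdot\|_0$ be the supremum over both classes and over all half-lines not containing zero. In (A1), the indicator of a half-line produces a monotone function of total variation at most one. Therefore $\|QP-QP'\|_0\le c\|P-P'\|_0$.

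The measure $P^{t+1}$ has mass $O(\nu_t)$ away from zero. Choose $O(N^{1/4})$ of its quantiles, using both open and closed half-lines, so that each gap has mass at most $\nu_tN^{-1/4}$. By (B5), the expected error on $\mathcal G$ at each quantile is at most $n^{o(1)}\nu_tN^{-1/2}$. Monotonicity between the quantiles gives, whp for all these layers,
$$\|\hat P^{t+1}-P^{t+1}\|_0\le c\|\hat P^t-P^t\|_0+n^{o(1)}\nu_tN^{-1/4}.$$
Thus $\|\hat P^L-P^L\|_0\le n^{4\epsilon+o(1)}N^{-1/4}\to0$. On the tree, the sign has advantage $\mathbb E|\psi|\le C\sqrt{q_L}\to0$. This settles the first range.

**Many labels within reach: $\nu_L>n^{4\epsilon}$ and $L\le t_2$.** Put $s_t=\sqrt{q_t}+b_t$. We show that few nonzero outputs are much smaller than $s_L$.

First, on the tree,
$$\mathbb E|\psi|\ge\sqrt{q_t}/C\qquad\text{when }q_t\le1\le\nu_t.\tag{E1}$$
Let $S$ be the sum of the revealed spins at distance $t-1$. Then $\mathbb E\psi S=\mathbb E\sigma_oS\asymp\sqrt{\nu_tq_t}$.

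Let $\Sigma_k$ be the sum of all spins at level $k$. The differences $\Sigma_{k+1}-c\lambda\Sigma_k$ have $L^4$ norm $O(c^{k/2})$. Since $c\lambda^2>1$, this gives $\|\Sigma_k\|_4\le C(c\lambda)^k$. Rosenthal's inequality for the revealing step yields
$$\mathbb ES^4\le C(\nu_t^2q_t^2+\nu_t^2+\nu_t)\le C\nu_t^2.$$
Now (E1) follows from (5) and $\mathbb E\psi S\le\|\psi\|_1^{1/2}\|\psi\|_2^{1/2}\|S\|_4$.

Let $\bar R^t$ be the average of $R^t$ over the two spins, and suppose $t_0\le t\le t_1$ and $\nu_t\ge1$. If $\sqrt{q_t}\le n^{\epsilon/8}b_t$, use (9). Otherwise use (E1) and (7). In either case $\bar R^t(|\psi|)\ge n^{-\epsilon/4}s_t$. With (10), the Paley–Zygmund inequality gives
$$\bar R^t\{|\psi|\ge n^{-\epsilon}s_t\}\ge n^{-\epsilon}.\tag{E2}$$

Take $t=\min(t_1,L-\lceil3\epsilon\log_cn\rceil)$ and $k=L-t=O(\epsilon\log n)$. Then (E2) applies. Realize $R^L$ on a tree with levels $0,\dots,k-1$, whose last level receives Poisson inputs drawn from $R^t$. Whp these levels contain no training node.

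By (E2), the inputs at each last-level node contain a Poisson stream of rate $n^{-\epsilon}/C$, whose values have one fixed sign and modulus at least $n^{-\epsilon}s_t$. We may take this stream to have the same law at every node. By the Kesten–Stigum theorem [15], the last level has at least $c^k/\log n$ nodes with probability $p_\infty-o(1)$. On this event the total rate of the stream diverges. Adding one more point at a uniform last-level node then changes the law of the inputs by $o(1)$ in total variation.

For $x'\ge x$,
$$\tanh(U+x')-\tanh(U+x)\ge e^{-2|U|}(\tanh x'-\tanh x).$$
The degrees along the path to the chosen node sum to $O(k)$ whp. Indeed, the expected number of last-level nodes for which they exceed a suitable multiple of $k$ is at most $c^ke^{-k}$.

The added point thus moves the root output, in a fixed direction, by at least $e^{-Ck}n^{-\epsilon}s_t\ge n^{-C\epsilon}s_L$. Because it barely changes the law, an interval shorter than this displacement has probability $o(1)$ on the same event. For small $\epsilon$, with $y=n^{-\delta/2}s_L$, we obtain
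$$\bar R^L\{|\psi|\ge y\}\ge p_\infty-o(1).$$

By (7), both $\|\hat P^L-R^L\|$ and $\|D(\hat P^L)\|$ are $o(y)$. The first bound shows that the average of $|g_y(\psi_i^L)|$ is at least $p_\infty-o(1)$. At most a fraction $p_\infty+o(1)$ of the outputs is nonzero, so
$$\frac1n\sum_i|\operatorname{sign}\psi_i^L-g_y(\psi_i^L)|\to0.$$
The second bound gives $\frac1n\sum_i\sigma_ig_y(\psi_i^L)\to0$. All these estimates hold uniformly in $L$ on one event of high probability, which proves Theorem 1(c). ∎
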